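# Almost Sure Divergence of Differential Temporal Difference Learning in Large Gridworlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy differential temporal difference (TD) learning converges without a local clock when the relative learning rate $\eta$ of its average reward estimate is small. Blaser, Wang and Zhang (2026) observed in a $5\times5$ gridworld that large values of $\eta$ also work, and the known counterexample is a specially designed problem that is unstable on a bounded range of $\eta$. We prove that the gridworld itself becomes a counterexample as it grows. On every sufficiently large $m\times m$ grid, $n$-step differential TD diverges almost surely for all $\eta\ge m^{-2}$. This holds for every lookahead up to order $m/\log m$ and for some lookaheads of order $m^2/\log^2m$. For fixed $n$ and fixed-order tie-breaking, we locate a sharp threshold $\eta_c=\Theta(m^{-4}\log m)$, including its leading constant, with almost sure convergence below it and almost sure divergence above it.

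## 1 Introduction

Many reinforcement learning (RL) tasks never terminate, and performance in them is measured by reward per step. Differential TD (Wan et al., 2021) evaluates a policy under this criterion. It learns a value function together with an average reward estimate, whose learning rate is $\eta$ times that of the values. Wan et al. prove convergence for every $\eta>0$ when the learning rates use a local clock, that is, when they are indexed by state visit counts.

Blaser et al. (2026) remove the local clock and introduce an $n$-step version. Off-policy, unless the target transition matrix is doubly stochastic, their guarantees require $\eta\le\eta_0$. Here $\eta_0$ is either unspecified or equal to twice the smallest $n$-step transition probability. To test this restriction, they evaluate an $\epsilon$-greedy policy from uniformly random behavior in a $5\times5$ gridworld, and observe convergence for every $\eta$ and $n$ they try. They leave the admissible range of $\eta$ as an open problem.

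Antrobius and Zhang (2026) show that some restriction is needed. They design problems whose mean dynamics are unstable on an interval of $\eta$ with endpoints a factor of three apart, and they observe divergence in simulation. In their examples, increasing $\eta$ restores stability. Divergence might therefore seem to require an unusual problem and an unlucky parameter, which leads us to ask:

> *How far can the restriction on $\eta$ be relaxed in an ordinary gridworld?*

The answer is governed by a resonance, which we first describe informally. Start a walker at a uniform cell and let it follow the target policy. Most cells lie about halfway between the start and the goal. The walker therefore tends to move first toward the goal, which random behavior visits rarely, and then to reappear at the start, which random behavior visits often. Its expected visitation frequency oscillates roughly like $1-b\sin\omega t$, with $b$ of order $1/\log m$. The Laplace transform of this function has zeros in the right half-plane, and a large $\eta$ turns them into growing modes. Randomness damps the oscillation by only about $n/m$ per episode, so the instability wins on large grids.

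We make three contributions. First, we prove instability for all $\eta\ge m^{-2}$ over a wide range of lookaheads (Theorem 4.9). On large grids this covers every pair $(n,\eta)$ in the experiment of Blaser et al. Second, for fixed-order tie-breaking, we determine the largest possible $\eta_0$ up to a factor $1+o(1)$ and show that stability does not return above it (Theorem 4.12). Third, we prove that the instability makes the stochastic iterates unbounded with probability one.

## 2 Background

We write $\mathbf 1$ for the all-one vector, $\delta_s$ for the indicator vector of $s$, and $\mathrm i$ for the imaginary unit. A matrix is *strictly positive stable* if all its eigenvalues have positive real parts.

Consider a finite Markov decision process with state space $\mathcal S$, a target policy $\pi$ and a behavior policy $\mu$. Let $P$ be the transition matrix of $\pi$. The two policies have stationary distributions $d_\pi$ and $d_\mu$, and $D_\mu=\operatorname{diag}(d_\mu)$. The average reward $\bar J$ and the differential value function $v_\pi$ satisfy
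$$v_\pi=r_\pi-\bar J\mathbf 1+Pv_\pi ,$$
where $r_\pi$ is the expected reward vector. This determines $v_\pi$ up to a constant, so the error of an estimate $v$ is $\min_c\|v-v_\pi-c\mathbf 1\|$. We say that a sequence of estimates *diverges* if its error is unbounded.

## 3 Differential Temporal Difference Learning

Let $Y_{t+1}=(S_t,A_t,\dots,S_{t+n})$ be an $n$-step window of a behavior trajectory. For a window $y=(s_0,a_0,\dots,s_n)$, let $R(y)$ be its total reward and let $\rho(y)=\prod_{j<n}\pi(a_j|s_j)/\mu(a_j|s_j)$. With zero initialization, the average reward estimate equals $\eta\mathbf 1^\top v_t/n$, and $n$-step differential TD takes the form (Blaser et al., 2026)
$$v_{t+1}=v_t+\alpha_tH(v_t,Y_{t+1}),\qquad H(v,y)=\rho(y)\big(R(y)-\eta\mathbf 1^\top v+v(s_n)-v(s_0)\big)\delta_{s_0}. \tag{1}$$
The stationary mean of $H(v,\cdot)$ is $-A(v-v_\infty)$, where
$$A=D_\mu(I-P^n+\eta\mathbf 1\mathbf 1^\top)$$
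and $v_\infty$ is the translate of $v_\pi$ with $\eta\mathbf 1^\top v_\infty=n\bar J$.

For ergodic chains, $A$ is nonsingular. Indeed, multiplying $Ax=0$ by $d_\pi^\top D_\mu^{-1}$ gives $\mathbf 1^\top x=0$. Then $P^nx=x$, so $x=0$.

## 4 Divergence of Differential Temporal Difference Learning

We use the environment of Blaser et al. (2026), with its side length as a parameter.

**Assumption 4.1 (Gridworld).** The states are $(x,y)\in\{1,\dots,m\}^2$, with $x$ increasing rightward and $y$ downward. The start is $o=(1,1)$ and the goal is $g=(m,m)$. Four actions move to the adjacent cells, and a move into a wall leaves the state unchanged. Entering $g$ pays one, and all other rewards are zero. Every action at $g$ resets the state to $o$.

The behavior policy is uniform. The target policy takes a uniform action with probability $\epsilon\in(0,1/2]$, and otherwise moves one step closer to $g$. When right and down both move closer, it chooses right with probability $p$. We consider the *fixed rule* $p=1$ and the *random rule* $p=1/2$.

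Blaser et al. use $m=5$ and $\epsilon=0.1$. They do not specify the greedy action, so we take a shortest-path action and cover both usual ways of breaking ties.

**Assumption 4.2.** The learning rates are $\alpha_t=C_1/(t+C_2)^\beta$ with $C_1,C_2>0$ and $\beta\in(1/2,1]$.

**Lemma 4.3.** *Let Assumptions 4.1 and 4.2 hold.*

*(a) If $A$ is strictly positive stable, then $v_t\to v_\infty$ almost surely.*

*(b) If $A$ has an eigenvalue with negative real part, then $\{v_t\}$ diverges almost surely.*

Part (a) is proved in Section 4 of Blaser et al. (2026), using Liu et al. (2025). We prove part (b) in Appendix A.

It remains to locate the eigenvalues of $A$. We first describe the two policies in four lemmas, proved in Appendix B, and then reduce the eigenvalue problem to a scalar equation.

In the rest of this section and in Appendix B, **$S_t$ follows the target policy**. Subscripts on $\mathbb E$ and $\mathbb P$ give its initial state or distribution, and $u=\mathbf 1/m^2$ is the uniform distribution. We take $m$ large. Constants may depend on $\epsilon$, and also on $n$ where $n$ is fixed.

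Let $|s|_*=1+\min(\|s-o\|_1,\|s-g\|_1)$, and define
$$K(t)=\cot\frac{\pi t}2+\sum_{l\ge1}K_l\sin\pi lt,\qquad K_l=\frac{2(e^{-\pi l}-(-1)^l)}{\sinh\pi l}.$$

**Lemma 4.4 (Behavior policy).** *There are a multiple $d$ of $d_\mu$ and a number $L=\frac2\pi\log m+O(1)$ such that, with $\chi(s)=1-1/d(s)$:*

*(a) Everywhere, $1/(4L)\le d\le2$.*

*(b) On the set $|s|_*\ge m^{1/4}$, we have $|L\chi(s)|\le C\log(2m/|s|_*)$, and the values of $L\chi$ at adjacent cells differ by at most $C/|s|_*$.*

*(c) For each $\delta>0$, $L\chi(s)=\Psi(s/m)+o(1)$ uniformly on $|s|_*\ge\delta m$. The function $\Psi$ is continuous on $[0,1]^2\setminus\{(0,0),(1,1)\}$.*

*(d) The function $F(t)=\Psi(t,0)=-\Psi(1,1-t)$ satisfies $F(1)=0$ and $F'=-K$. On $(0,1/2]$, the function $\Psi(t,t)=-\Psi(1-t,1-t)$ is nonnegative and equals $F(t)+O(1)$.*

Let $\tau$ be the first reset time, which is one plus the hitting time of $g$. Put $\bar\tau=\mathbb E_o\tau$ and $V=\operatorname{Var}_o\tau$. The target chain moves at speed $q$ in the interior and $q'$ along the final wall, where
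$$q=1-\epsilon,\qquad q'=q\Big(1-\frac{p\epsilon}{4pq+\epsilon}\Big).$$
For $g-s=(\xi,\zeta)$, the corresponding travel time is
$$\tau_*(s)=\frac\xi q+\frac\zeta{q'}\ \ \text{(fixed rule)},\qquad \tau_*(s)=\frac{2\min(\xi,\zeta)}q+\frac{|\xi-\zeta|}{q'}\ \ \text{(random rule)}.$$
Let $\tau_1$ be the hitting time of the right wall under the fixed rule, and of the right or bottom wall under the random rule. In the latter case, we exchange the coordinates in (2) if the bottom wall is hit first.

**Lemma 4.5 (Target policy).** *Put $\Lambda(t)=\sqrt{t\log m}+\log m$. From any state $s$, with probability at least $1-m^{-10}$, we have $\tau\le16m$, $|\tau-\tau_*(s)|\le C\Lambda(m)$, and*
$$\begin{aligned}\|S_t-s-tq(p,1-p)\|&\le C\Lambda(t)&&(0\le t\le\tau_1),\\ \|S_{\tau-1-t}-g+t(0,q')\|&\le C\Lambda(t)&&(0\le t\le\tau-1-\tau_1).\end{aligned}\tag{2}$$
*We call such an episode good. Moreover, $\mathbb E_s|\tau-\tau_*(s)|^4=O(m^2)$. In particular, $\bar\tau=\Theta(m)$ and $V=O(m)$.*

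**Lemma 4.6.** *Uniformly in $s$ and $t$,*
$$\mathbb E_s\sum_{j<\tau}|L\chi(S_j)|^2=O(m),\qquad\mathbb E_u|L\chi(S_t)|^2=O(1).$$

By Lemma 4.5, a good episode from $o$ satisfies $S_t/m=\gamma(t/\tau)+o(1)$ for $t<\tau$, where $\gamma$ is a deterministic curve. Also, under $\mathbb P_u$, the ratio $\tau/\bar\tau$ converges in law to a variable $X$. Let $f(t)=\Psi(\gamma(t))$, extended with period one, and let $X_1,X_2$ be independent and uniform on $[0,1]$.

- **Fixed rule.** Put $a=\frac{4-4\epsilon}{8-7\epsilon}<\frac12$ and $b=1-a$. The curve follows the top wall until time $a$ and then the right wall. Thus $f(t)=F(t/a)$ on $(0,a]$ and $f(t)=-F((1-t)/b)$ on $[a,1)$. Here $X=aX_1+bX_2$.
- **Random rule.** Put $a=\frac{2-\epsilon}{4-3\epsilon}$ and $b=1-a$. The curve is the diagonal, so $f(t)=\Psi(t,t)$. Here $X=\min(X_1,X_2)+a|X_1-X_2|$.

Define
$$\hat f(w)=\int_0^1e^{-wt}f(t)\,dt,\qquad\hat u(w)=\mathbb Ee^{-wX},\qquad f_j=\hat f(2\pi\mathrm ij),\qquad u_j=\hat u(2\pi\mathrm ij).$$

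**Lemma 4.7.** *Under either rule, $\Im(u_1f_1)>0$. Under the fixed rule, $u_j\le0$ and $\Im f_j<0$ for every $j\ge1$, and*
$$c_\epsilon\doteq\max_{j\ge1}\frac{|u_j|\Re f_j}{4\pi j^2}=\max_{j\ge1}\frac{\sin^2\pi ja}{8\pi^4abj^5}\int_0^1K(t)(\sin2\pi jat-\sin2\pi jbt)\,dt\tag{3}$$
*is attained and positive.*

The next lemma is a probabilistic form of the usual characteristic equation for a rank-one perturbation (Bierkens and Ran, 2014, Lemma 2.9).

**Lemma 4.8.** *Let $k=\eta m^2$, and rescale $A$ by replacing $D_\mu$ with $D=\operatorname{diag}(d)$. For $z\ne0$ with $\Re z\ge0$, the number $-z$ is an eigenvalue if and only if*
$$\frac1k+\frac1z+G(z)=0,\tag{4}$$
*where*
$$G(z)=\sum_{j\ge0}\mathbb E_u[W_j\chi(S_{jn})],\qquad W_j=\prod_{i=0}^j\Big(1+\frac z{d(S_{in})}\Big)^{-1}.$$

*Proof.* The diagonal entries of $Q=(I+zD^{-1})^{-1}$ have modulus at most $|1+z/2|^{-1}<1$. Hence $M=I+zD^{-1}-P^n$ has inverse $\sum_{j\ge0}(QP^n)^jQ$, and $u^\top M^{-1}\chi=G(z)$.

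The number $-z$ is an eigenvalue exactly when $M+k\mathbf 1u^\top$ is singular, that is, when $1/k+u^\top M^{-1}\mathbf 1=0$. Since $M\mathbf 1=zD^{-1}\mathbf 1$ and $\mathbf 1=D^{-1}\mathbf 1+\chi$, we have $M^{-1}\mathbf 1=\mathbf 1/z+M^{-1}\chi$. ∎

### 4.1 Divergence Across Lookaheads

In this subsection $n$ may grow with $m$.

**Theorem 4.9.** *Let Assumption 4.1 hold with either rule, and let $\theta$ be the fractional part of $n/\bar\tau$. There is $c>0$, depending only on $\epsilon$, such that $A$ has an eigenvalue with negative real part whenever*
$$m\ge\frac1c,\qquad\eta\ge\frac1{m^2},\qquad\frac{n\log m}{c\,m^2}\le\theta\le\frac c{\log m}.$$

*Proof.* Put $N=L/\theta$. If no such $c$ existed, there would be a sequence of counterexamples with
$$m\to\infty,\qquad k\ge1,\qquad\theta L\to0,\qquad nN=o(m^2).$$
We show that along any such sequence, (4) eventually has a root with $\Re z>0$.

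*Step 1: averaging over episodes.* Fix $R>0$, a continuous function $\varphi$ and $l\in\{0,1\}$. We claim that, in mean under $\mathbb P_u$,
$$\frac1N\sum_{j\le RN}\varphi(j/N)e^{-2\pi\mathrm il\theta j}L\chi(S_{jn})-e^{-2\pi\mathrm il\tau/\bar\tau}f_l\int_0^R\varphi\ \longrightarrow\ 0.\tag{5}$$

Every episode from $o$ lasts at least $m$ steps, so only $o(m)$ episodes begin by time $RnN$. With probability tending to one, they are all good. Since $V=O(m)$, Kolmogorov's maximal inequality shows that the reset times are $\tau+i\bar\tau+o(m)$, uniformly in $i$, in probability.

Discard the indices with $jn\le16m$ and those for which $j\theta-\tau/\bar\tau$ is within $\delta$ of an integer. Since $nN\ge L\bar\tau$, they form a fraction $O(\delta)+o(1)$ of all indices. By Cauchy–Schwarz and Lemma 4.6, they contribute $O(\sqrt\delta)+o(1)$ in mean. The same bound makes events of vanishing probability negligible.

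For the remaining indices, Lemma 4.4(c) gives $L\chi(S_{jn})=f(j\theta-\tau/\bar\tau)+o(1)$. As $\theta\to0$, each period of $f$ yields a Riemann sum. As $N\theta\to\infty$, the factor $\varphi(j/N)$ is asymptotically constant during each period. Letting $\delta\to0$ proves (5).

*Step 2: the limit of $G$.* For fixed $\Delta$ with $\Re\Delta>0$, put
$$z=2\pi\mathrm i\theta+(\Delta+2\pi\mathrm if_0)/N.$$
Since $f_0$ is real, $\Re z>0$. For $\Re x\ge0$, the numbers $(1+x)^{-1}$ and $e^{-x}$ lie in the unit disc and differ by at most $C|x|^2$. Lemma 4.6 therefore gives, for $j=\lfloor tN\rfloor$ with $t>0$ fixed,
$$\mathbb E_u\Big|W_j-\exp\Big(-z\sum_{i\le j}(1-\chi(S_{in}))\Big)\Big|=O(|z|^2N)=O(\theta L)\to0.$$
By (5) with $l=0$, we have $z\sum_{i\le j}\chi(S_{in})\to2\pi\mathrm if_0t$ in probability. Hence $e^{2\pi\mathrm i\theta j}W_j\to e^{-\Delta t}$ in probability, and in mean square because $|W_j|\le1$.

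Now $\theta G(z)=N^{-1}\sum_j\mathbb E_u[W_jL\chi(S_{jn})]$. The bound $|W_j|\le(1+\Re\Delta/(2N))^{-j}$ and Lemma 4.6 make the terms $j>RN$ negligible as $R\to\infty$. For the other terms, Cauchy–Schwarz and bounded convergence let us replace $W_j$ by $e^{-2\pi\mathrm i\theta j-\Delta j/N}$. Applying (5) with $l=1$ gives
$$\theta G(z)\to u_1f_1/\Delta.$$
The same bounds show that these analytic functions of $\Delta$ are locally bounded, so the convergence is locally uniform.

*Step 3: the root.* After multiplication by $\theta$, the left side of (4) converges locally uniformly to
$$\frac1{2\pi\mathrm i}+\frac{u_1f_1}\Delta.$$
This function vanishes at $\Delta=-2\pi\mathrm iu_1f_1$, whose real part $2\pi\Im(u_1f_1)$ is positive by Lemma 4.7. Hurwitz's theorem gives the required root. ∎

**Corollary 4.10.** *Let Assumptions 4.1 and 4.2 hold. There is $c'>0$ such that, for all large $m$ and all $\eta\ge m^{-2}$, the iterates (1) diverge almost surely for every $n\le c'm/\log m$ and for some $n\ge c'm^2/\log^2m$.*

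*Proof.* In the first range, $\theta=n/\bar\tau$ satisfies the hypothesis of Theorem 4.9. For the second, any $\lceil2\bar\tau\rceil$ consecutive integers include one with $c/(2\log m)\le\theta\le c/\log m$. Choose these integers just below $c^2m^2/(2\log^2m)$. Then apply Lemma 4.3(b). ∎

All entries of $P^n$ are positive once $n\ge4m$, because the chain can travel to $o$, wait there, and travel to any cell. Thus the positivity assumption of Blaser et al. does not by itself ensure convergence in this environment.

### 4.2 The Sharp Threshold

We now fix $n$ and use the fixed rule. With $c_\epsilon$ from (3), define
$$\eta_c=\frac{n(n\bar\tau+V)\log m}{c_\epsilon\,m^2\,\bar\tau^3}=\Theta\Big(\frac{\log m}{m^4}\Big),\qquad\sigma=\frac{n\bar\tau+V}{2\bar\tau^2}=\Theta\Big(\frac1m\Big).$$
Near $\eta_c$ the damping matters, and we compute it by splitting the trajectory at resets.

For a phase $r\in\mathbb Z_n$, call time $t$ *marked* if $t+r\equiv0\pmod n$. Let $\mathcal E_t$ be independent exponential variables of mean one, independent of the chain. Define
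$$\mathcal T_r(t)=\sum_{i\le t,\ i\text{ marked}}\frac{\mathcal E_i}{d(S_i)},\qquad\mathcal T_r=\mathcal T_r(\tau-1),\qquad T=\frac1n\sum_r\mathbb E_o\mathcal T_r,$$
and
$$\Phi_{rr'}=\mathbb E_o[e^{-z\mathcal T_r};\,r+\tau\equiv r'],\qquad U_r=\mathbb E_u[e^{-z\mathcal T_0};\,\tau\equiv r],$$
$$B_r=\mathbb E_o\sum_{t<\tau,\ t\text{ marked}}e^{-z\mathcal T_r(t)}\chi(S_t).$$
Let $B_*$ be defined like $B_0$, with $\mathbb E_u$ in place of $\mathbb E_o$. Since $\mathbb Ee^{-z\mathcal E_t/d}=(1+z/d)^{-1}$, the strong Markov property gives
$$G(z)=B_*+U^\top(I-\Phi)^{-1}B.\tag{6}$$
For $\Re z\ge0$, Lemmas 4.4(a) and 4.6 give
$$|B_*|,|B_r|=O(m/L),\qquad\|U\|_1\le1,\qquad\|\Phi\|_\infty\le|1+z/2|^{-\lfloor m/n\rfloor}.\tag{7}$$
The following lemma is proved in Appendix B.

**Lemma 4.11.** *(a) We have $T\sim\bar\tau/n$, $\mathbb E_o\mathcal T_r=T+o(\sqrt m)$ and $\mathbb E_o(\mathcal T_r-T)^2\sim2\sigma T^2$. The variables $(\mathcal T_r-T)^2/m$ are uniformly integrable under $\mathbb P_o$.*

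*(b) The value $\Phi_0$ of $\Phi$ at $z=0$ is doubly stochastic and tends to $\Pi=\mathbf 1\mathbf 1^\top/n$.*

*(c) For $z=w/T$, we have $U^\top\mathbf 1\to\hat u(w)$ and $LB_r/T\to\hat f(w)$, uniformly for bounded $w$ with $\Re w\ge0$.*

**Theorem 4.12.** *Let Assumption 4.1 hold with the fixed rule, and fix $n\ge1$ and $\delta\in(0,1)$. For all sufficiently large $m$:*

*(a) $A$ is strictly positive stable for every $0<\eta\le(1-\delta)\eta_c$.*

*(b) $A$ has an eigenvalue with negative real part for every $\eta\ge(1+\delta)\eta_c$.*

*Proof.* It suffices to consider arbitrary sequences $m\to\infty$, $\eta=\eta_m$, and we may pass to subsequences. Put $w=zT$ and $\kappa=kT$, so that
$$\frac\kappa L=(1+o(1))\frac\eta{\eta_c}\cdot\frac{\pi\sigma}{c_\epsilon}.\tag{8}$$

*Step 1: a scalar expansion.* All estimates in this step are uniform for bounded $w\ne0$ with $\Re w\ge0$. By Lemma 4.11(a), $\Phi=e^{-w}\Phi_0+O(m^{-1/2})$. By part (b), $Q=(I-\Phi(I-\Pi))^{-1}$ exists and tends to $I$. The vector $\nu^\top=\mathbf 1^\top Q/n$ satisfies
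$$\nu^\top\mathbf 1=1,\qquad\nu^\top-\mathbf 1^\top/n=\mathbf 1^\top\Phi(I-\Pi)Q/n=O(m^{-1/2}),$$
where we used $\mathbf 1^\top\Phi_0(I-\Pi)=0$. With $\phi=\nu^\top\Phi\mathbf 1$, the Sherman–Morrison formula reads
$$(I-\Phi)^{-1}=Q+\frac{Q\Phi\mathbf 1\nu^\top}{1-\phi}.$$
Here $\phi\ne1$ because $I-\Phi$ is invertible. By (6), (7) and Lemma 4.11(c), equation (4) is equivalent to
$$(1-\phi)\Big(\frac1\kappa+\frac1w+o(1)\Big)+\frac{e^{-w}\hat u(w)\hat f(w)+o(1)}L=0.\tag{9}$$

For $\Re x\ge-C$, the remainder $|e^{-x}-1+x-x^2/2|$ is $O(\min(|x|^2,|x|^3))$. Uniform integrability therefore gives
$$\mathbb E_oe^{-z(\mathcal T_r-T)}=1-z(\mathbb E_o\mathcal T_r-T)+\sigma w^2+o(|w|^2/m).$$
The differences $\mathbb E_o\mathcal T_r-T$ sum to zero and are $o(\sqrt m)$, so their $\nu$-weighted sum is $o(1)$. Thus
$$\phi=e^{-w}\big(1+\sigma w^2+o(|w|/m)\big).\tag{10}$$

Suppose now that $w=2\pi\mathrm ij+\Delta$ with $j\ge1$ fixed and $\Delta\to0$. Put $\vartheta=(1/\kappa+1/(2\pi\mathrm ij))^{-1}$, so that $|\vartheta|\le2\pi j$. Multiplying (9) by $\vartheta$ and using (10) gives
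$$\Delta-\Delta_j+o\Big(|\Delta|+\frac1m+\frac{|\vartheta|}L\Big)=0,\qquad\Delta_j=\frac{\vartheta|u_j|f_j}L-4\pi^2j^2\sigma.\tag{11}$$

*Step 2: below the threshold.* Let $\eta\le(1-\delta)\eta_c$, and suppose that (4) has a root with $\Re z\ge0$. Since $\Re(1/z)\ge0$, we have $|G(z)|\ge1/k$. By (6) and (7),
$$1-\|\Phi\|_\infty=O(km/L)=O(1/m).$$
The last bound in (7) then forces $|1+z/2|^2=1+O(m^{-2})$. Hence $|z|=O(1/m)$, and $w$ is bounded.

Since $\kappa=O(L/m)\to0$, (9) gives $\phi\to1$. By (10) and conjugation, we may assume that $w\to2\pi\mathrm ij$ for some $j\ge0$.

If $j=0$, then $1-\phi\sim w$, and (9) gives $1+w/\kappa\to0$. This is impossible because $\Re w\ge0$.

If $j\ge1$, then $\vartheta\sim\kappa$, and (11) gives $\Delta=\Delta_j+o(1/m)$. By (3) and (8),
$$\Re w=\frac\kappa L|u_j|\Re f_j-4\pi^2j^2\sigma+o(1/m)\le-4\pi^2j^2\delta\sigma+o(1/m)<0.$$
This is again a contradiction. As $A$ is nonsingular, (a) follows.

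*Step 3: above the threshold.* Let $\eta\ge(1+\delta)\eta_c$, and let $j$ attain the maximum in (3). Then $u_j\ne0$, $\Re f_j>0$ and $\Im f_j<0$. Put $h=|\vartheta|/L$. By (8), $c/m\le h\le C/L$.

We claim that $\Re\Delta_j\ge c_0h$ for some $c_0>0$. If $\kappa\to0$, then $\vartheta\sim\kappa$, and (8) gives
$$\Re\Delta_j\ge h|u_j|\Re f_j\Big(1-\frac1{1+\delta}-o(1)\Big).$$
If $\kappa$ is bounded away from zero, then $\sigma=o(h)$. Since $\arg\vartheta\in(0,\pi/2)$, we also have $\Re(\vartheta f_j)\ge|\vartheta|\min(\Re f_j,|\Im f_j|)$. The claim follows in both cases.

The disc $|\Delta-\Delta_j|\le c_0h/2$ lies in the open right half-plane. On it, the left side of (11) is analytic and equals $\Delta-\Delta_j+o(h)$. Rouché's theorem gives a root in the disc, proving (b). ∎

Lemma 4.3 now yields the threshold for the algorithm.

**Corollary 4.13.** *In the setting of Theorem 4.12, let Assumption 4.2 hold. For all large $m$, the iterates (1) converge almost surely to $v_\infty$ if $0<\eta\le(1-\delta)\eta_c$, and diverge almost surely if $\eta\ge(1+\delta)\eta_c$.*

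## 5 Challenges and Open Problems

Our results are asymptotic and are consistent with convergence on the $5\times5$ grid. We do not determine the smallest unstable grid or the size at which the formula for $\eta_c$ becomes accurate. The almost sure statements use diminishing learning rates, as in the theorems of Blaser et al., whereas their experiment uses a constant rate.

For the random rule we prove that stability is lost by $\eta=m^{-2}$, but we do not locate the threshold. Nor do we show that $m^2/\log^2m$ is the largest order of a divergent lookahead.

## 6 Related Work

**Average reward RL.** The closest work is Antrobius and Zhang (2026), which gives the first counterexample for differential TD without a local clock and characterizes the first loss of stability by an imaginary-axis crossing. We evaluate that threshold asymptotically in an existing environment. In contrast to their examples, the unstable range here is unbounded, the instability persists for long lookaheads, and divergence of the iterates is proved.

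**Rank-one perturbations.** Bierkens and Ran (2014) give the stability criteria behind the guarantees of Blaser et al. Anehila and Ran (2022) show that large rank-one perturbations of general singular $M$-matrices can be unstable. Here both the matrix and the perturbation are dictated by the gridworld.

**Probabilistic tools.** The identification of visit frequencies with electrical potentials is classical (Doyle and Snell, 1984). Our $2L$ is the corner-to-corner resistance of the grid, whose full expansion is given by Essam and Wu (2009). Appendix A uses the Poisson equation method (Benveniste et al., 1990) and the principle that noise prevents convergence to unstable equilibria (Pemantle, 1990; Brandière and Duflo, 1996).

## 7 Conclusion

The small-$\eta$ condition for off-policy differential TD is necessary even in a square gridworld explored uniformly at random. With fixed-order tie-breaking and fixed lookahead, the largest admissible $\eta$ has order $\log|\mathcal S|/|\mathcal S|^2$. Under either tie-breaking rule, every fixed choice of $n$ and $\eta$ diverges on all sufficiently large grids.

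## References

- Anehila, B. and Ran, A. C. M. (2022). A note on a conjecture concerning rank one perturbations of singular M-matrices. arXiv:2007.11453.
- Antrobius, D. and Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Bierkens, J. and Ran, A. (2014). A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable? arXiv:1312.2491.
- Blaser, E., Wang, J. and Zhang, S. (2026). Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. *AISTATS*. arXiv:2602.16629.
- Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP, Probabilités et Statistiques*, 32.
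- Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. MAA.
- Essam, J. W. and Wu, F. Y. (2009). The exact evaluation of the corner-to-corner resistance of an $M\times N$ resistor network: Asymptotic expansion. arXiv:0809.4867.
- Liu, S., Chen, S. and Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. arXiv:2401.07844.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18.
- Wan, Y., Naik, A. and Sutton, R. S. (2021). Learning and planning in average-reward Markov decision processes. *ICML*.

## Appendix A: Proof of Lemma 4.3(b)

Choose $\ell\ne0$ with $\ell^\top A=-z\ell^\top$ and $\Re z>0$. Fix $R>0$ and let $E=\{\sup_t\|v_t\|\le R\}$. We first show that $\mathbb P(E)=0$. Constants in this appendix may depend on everything except time. Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$.

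*Step 1: a martingale decomposition.* The chain $Y_t$ is finite and ergodic. Its Poisson equation
$$H(v,y)+A(v-v_\infty)=\nu(v,y)-\bar\nu(v,y),\qquad\bar\nu(v,y)=\mathbb E[\nu(v,Y_{t+1})\mid Y_t=y],$$
therefore has a solution $\nu$ that is affine in $v$. Put
$$\xi_{t+1}=\nu(v_t,Y_{t+1})-\bar\nu(v_t,Y_t),\qquad\tilde v_t=v_t-v_\infty+\alpha_t\bar\nu(v_t,Y_t).$$
The $\xi_t$ are martingale differences. Since $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$, on $E$ we have
$$\tilde v_{t+1}=(I-\alpha_tA)\tilde v_t+\alpha_t\xi_{t+1}+O(\alpha_t^2).\tag{12}$$
Let $\varsigma(v)$ be the stationary mean of $|\ell^\top(\nu(v,Y_{t+1})-\bar\nu(v,Y_t))|^2$. This is a convex quadratic function of $v$.

*Step 2: $\varsigma(v_\infty)>0$.* Otherwise, for every possible transition $y\to y'$,
$$\ell^\top H(v_\infty,y')=\ell^\top\bar\nu(v_\infty,y)-\ell^\top\bar\nu(v_\infty,y').$$
So $\ell^\top H(v_\infty,\cdot)$ sums to zero around every cycle of windows. Repeatedly walking into the left wall gives TD error $-n\bar J<0$ with a positive importance ratio. Hence $\ell$ vanishes on that wall.

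Couple two target chains using the same exploration moves and the same preferred greedy direction, with the other direction taken when the preferred one is blocked. This preserves coordinatewise order until the leading chain reaches $g$. If $s'$ is the left neighbor of $s\ne g$, it follows that $\mathbb E_{s'}\tau\ge\mathbb E_s\tau$. Since $v_\pi(s)=1-\bar J\,\mathbb E_s\tau+v_\pi(o)$ off the goal, we get $v_\pi(s')\le v_\pi(s)$.

On the trajectory alternating between $s$ and $s'$, the window starting at $s$ thus has TD error at most $-n\bar J$. Consequently $\ell(s')=0$ implies $\ell(s)=0$. By induction along rows, $\ell$ is supported on $g$. Then $-z=A_{gg}>0$, a contradiction.

*Step 3: $\varsigma(v_t)\to0$ almost surely on $E$.* For $i\ge t$, let $c_{t,i}=\alpha_i/\prod_{j=t}^i(1+z\alpha_j)$. Using $|1+z\alpha_j|\ge1+\alpha_j\Re z$ and telescoping, we get $\sum_i|c_{t,i}|\le1/\Re z$. Hence $\sum_i|c_{t,i}|^2=O(\alpha_t)$. Define
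$$Z_t=\alpha_t^{-1/2}\sum_{i\ge t}c_{t,i}\,\ell^\top\xi_{i+1}\,\mathbb I\{\|v_i\|\le R+1\}.$$
By Azuma's inequality, its conditional fourth moment given $\mathcal F_t$ is bounded. On $E$, iterating (12) and using the boundedness of $\tilde v_i$ gives
$$Z_t=-\alpha_t^{-1/2}\ell^\top\tilde v_t+O(\sqrt{\alpha_t}).$$
The first term is $\mathcal F_t$-measurable. By the moment bound, it is bounded whenever $\mathbb P(E\mid\mathcal F_t)\ge1/2$. In that case,
$$\operatorname{Var}(Z_t\mid\mathcal F_t)\le C\alpha_t+C\,\mathbb P(E^c\mid\mathcal F_t)^{1/2}.$$
By Lévy's zero–one law, this variance tends to zero almost surely on $E$.

For a lower bound, take $\delta$ small and $\|v_t\|\le R$. For $t\le i\le t+\delta/\alpha_t$, we have $\|v_i-v_t\|\le C\delta\le1$ and $|c_{t,i}|\ge c\alpha_t$. Orthogonality of martingale differences and ergodicity give
$$\operatorname{Var}(Z_t\mid\mathcal F_t)\ge c\delta\big(\varsigma(v_t)-C\delta-o(1)\big),$$
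with $c,C$ independent of $\delta$. Letting $t\to\infty$ and then $\delta\to0$ proves the claim.

*Step 4: conclusion.* Since $\sum\alpha_t^2<\infty$, summing (12) shows that $A\sum_{i\le t}\alpha_i\tilde v_i$ is almost surely bounded on $E$. As $A$ is nonsingular, the $\alpha$-weighted averages of the $v_i$ tend to $v_\infty$ on $E$. If $\mathbb P(E)>0$, convexity and Step 3 give $\varsigma(v_\infty)=0$, contradicting Step 2. Since $R$ was arbitrary, $v_t$ is almost surely unbounded.

Finally, suppose that the error of $v_t$ were bounded. Then so would be all differences $v_t(s)-v_t(s')$. Once $\eta\alpha_t\max\rho\le1$, (1) makes $\mathbf 1^\top v_{t+1}$ a convex combination of $\mathbf 1^\top v_t$ and a bounded number. Thus $v_t$ would be bounded, which has probability zero. ∎

## Appendix B: Technical Lemmas

### B.1 Proof of Lemma 4.4

Let $\mathcal L$ be the graph Laplacian of the grid. Put $\bar x=(x-\frac12)/m$ and $\bar y=(y-\frac12)/m$. Let $\lambda_l=2m\operatorname{arsinh}(\sin\frac{\pi l}{2m})$, so that $l\le\lambda_l\le\pi l$ for $l<m$. Define
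$$\psi_o(x,y)=\frac{(1-\bar y)^2}2+\frac1m\sum_{l=1}^{m-1}\cot\frac{\pi l}{2m}\,\cos(\pi l\bar x)\,\frac{\cosh\lambda_l(1-\bar y)}{\sinh\lambda_l}.\tag{13}$$
Applying $\mathcal L$ termwise gives $-m^{-2}$ in every row, plus
$$\frac1m+\frac2m\sum_l\cos\frac{\pi l}{2m}\cos\pi l\bar x=\mathbb I\{x=1\}$$
in the row $y=1$. Thus $\mathcal L\psi_o=\delta_o-u$. Solutions are unique up to a constant, so $\psi_o(x,y)=\psi_o(y,x)$.

The last ratio in (13) is at most $e^{-l\bar y}+Ce^{-l}$, and $\frac1m\cot\frac{\pi l}{2m}\le\frac2{\pi l}$. Summing and using symmetry gives
$$|\psi_o(x,y)|\le\frac2\pi\log\frac m{\max(x,y)}+C.\tag{14}$$
The derivatives of the $l$th term in $\bar x$ and $\bar y$ are $O(e^{-l\bar y})$. Hence, again by symmetry, adjacent values of $\psi_o$ differ by at most $C/\max(x,y)$. At $o$, the $l$th term is $\frac2{\pi l}+O(1/m+e^{-l})$, so $\psi_o(o)=\frac2\pi\log m+O(1)$.

Set $\psi(s)=\psi_o(s)-\psi_o(o+g-s)$ and $L=\psi(o)=-\psi(g)$. Then $\mathcal L\psi=\delta_o-\delta_g$ and $L=\frac2\pi\log m+O(1)$. The behavior transition matrix agrees with $I-\mathcal L/4$ except in row $g$, which is $\delta_o^\top$. Since $L+\psi(g)=0$, direct multiplication shows that
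$$d=\mathbf 1+\frac\psi L+\frac{\delta_g}{4L}$$
is stationary for it.

The maximum principle gives $\psi\le L$. It also shows that the minimum of $\psi$ off $g$ occurs next to $g$, where $L+\psi=1/2$ by symmetry and $\mathcal L\psi(g)=-1$. This proves (a).

For $|s|_*\ge m^{1/4}$, (14) gives $|\psi(s)|/L\le3/4+o(1)$, so $d(s)\ge1/5$. As $L\chi=\psi/d$ there, the bounds on $\psi_o$ and its differences prove (b).

By dominated convergence, (13) converges uniformly on $\bar y\ge\delta$ to
$$\Psi_o(\bar x,\bar y)=\frac{(1-\bar y)^2}2+\frac2\pi\sum_{l\ge1}\frac{\cos\pi l\bar x}l\,\frac{\cosh\pi l(1-\bar y)}{\sinh\pi l}.$$
Symmetry extends the convergence, and the continuous limit, to every compact set avoiding the origin. This proves (c) with $\Psi(\bar x,\bar y)=\Psi_o(\bar x,\bar y)-\Psi_o(1-\bar x,1-\bar y)$.

The identities in (d), including $F(1)=0$, follow from $\Psi(\bar x,\bar y)=-\Psi(1-\bar y,1-\bar x)$. Letting $\bar y\downarrow0$ gives
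$$F(t)=\frac12-\frac2\pi\log\Big(2\sin\frac{\pi t}2\Big)+\sum_{l\ge1}\frac{K_l}{\pi l}\cos\pi lt,$$
so $F'=-K$. The function $\psi$ vanishes on $x+y=m+1$ and is superharmonic on $x+y<m+1$, so it is nonnegative there. Finally, summing the difference bound down column $x\le m/2$ gives $|\psi(x,x)-\psi(x,1)|\le C$. ∎

### B.2 Proof of Lemma 4.5

Call $x+y$ the *level*. Off the goal, the level increases with probability at least $1/2$ and decreases with probability at most $1/4$. Azuma's inequality gives $\mathbb P_s(\tau>t)\le e^{-ct}$ for $t\ge16m$.

Let $M_t$ be the martingale part of $S_t$, stopped at the goal, and put
$$\tilde\Lambda(t)=\log m+\max\{\|M_j-M_i\|:\ i\le j\le16m,\ j-i\le t\}.$$
Azuma's and Doob's inequalities give $\mathbb E\tilde\Lambda(16m)^4=O(m^2)$. By a union bound, with probability at least $1-m^{-10}$ we have $\tau\le16m$ and $\tilde\Lambda\le C\Lambda$. We work on this event, on which the following holds.

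> (∗) If a coordinate or the level has drift at least $1/4$ for $t$ consecutive steps, it increases by at least $t/8-C\log m$.

*Before $\tau_1$.* The drift of $x$ is $pq\ge1/4$, except on the left wall, where it is larger. By (∗), that wall is visited only during the first $O(\log m)$ steps. Hence $x_t=x_0+pqt+O(\tilde\Lambda(t))$. Under the random rule, the same argument applies to $y$.

Under the fixed rule, the drift of $y$ is zero except on the top and bottom walls, where it points inward. If $y_t>y_0$, consider the last earlier time at which $y=y_0$. All steps after the next one have nonpositive drift, so $y_t-y_0\le1+\tilde\Lambda(t)$. The case $y_t<y_0$ is symmetric. This proves the first line of (2).

*After $\tau_1$.* By (∗), every excursion from the right wall lasts $O(\log m)$ steps, so $x_t=m-O(\log m)$. Visits to the top or bottom wall therefore occur within $O(\log m)$ levels of a corner. By (∗) for the level, there are $O(\log m)$ such visits.

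Put $\omega=4pq/(4pq+\epsilon)$. At all other times, the drift of $y+\omega x$ is $q-\omega\epsilon/4$ on the right wall and $(1-p)q+\omega pq$ off it. Both equal $q'$. This proves the second line of (2).

Both lines hold with $\tilde\Lambda$ in place of $\Lambda$. Comparing them at $S_{\tau_1}$ gives
$$\tau_1q(p,1-p)+(\tau-\tau_1)(0,q')=g-s+O(\tilde\Lambda(16m)).$$
Solving, and using $\tau\ge\tau_1$ for the random rule, gives $\tau=\tau_*(s)+O(\tilde\Lambda(16m))$. The complementary event contributes $o(1)$ to the fourth moment by the tail bound. ∎

### B.3 Proof of Lemma 4.6

By gambler's ruin, each visit to a level is the last one of the episode with probability at least $1/4$. So each level is visited $O(1)$ times in expectation. Lemma 4.4(a,b) then bounds the first expectation by
$$Cm^{1/4}L^4+C\sum_{r\le m}\log^2(2m/r)=O(m).$$

For the second, we claim that
$$\mathbb P_u(|S_t|_*\le R)=O(R/m)\qquad(m^{2/3}\le R\le m).\tag{15}$$
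The function $\tau_*$ decreases by at least a constant with each step to the right. By Lemma 4.5, $\tau$ therefore falls in any given interval of length $32R$ with $\mathbb P_u$-probability $O(R/m)$.

Now condition on the later episode lengths, which are independent of $\tau$ and at least $m$. When $\tau\le16m$, only $O(1)$ reset indices can give a time in $[t-16R,t+16R]$. So this interval contains a reset with probability $O(R/m)$.

Suppose it contains none and $|S_t|_*\le R$. One possibility is that the level gains at most $R$ in the $16R$ steps before or after $t$, which has probability $O(e^{-cR})$. The only other is that $t<16R$ and $S_0$ lies within distance $17R$ of $o$, which has probability $O(R/m)$. This proves (15).

By Lemma 4.4(a), states with $|s|_*\le m^{2/3}$ contribute $O(L^4m^{-1/3})$ to the second expectation. By (15) and Lemma 4.4(b), the others contribute at most $C\sum(R/m)\log^2(2m/R)$, summed over dyadic $R$. Both contributions are bounded. ∎

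### B.4 Proof of Lemma 4.7

Since $|K_l|\le4/(e^{\pi l}-1)$, we have $\sum_ll|K_l|<1/4$. On $(0,1)$, we also have $\cot(\pi t/2)\ge\frac12\sin\pi t$ and $|\sin\pi lt|\le l\sin\pi t$. Thus $K>0$ there. Moreover, $K(1)=0$ and $K'(1)\le-\pi/2+\pi/4<0$.

*Random rule.* The variable $X$ has the triangular density on $[0,1]$ with its peak at $a$. Two integrations by parts give $\Re u_1=-\sin^2(\pi a)/(\pi^2ab)<0$. By Lemma 4.4(d),
$$f_1=-2\mathrm i\int_0^{1/2}f(t)\sin2\pi t\,dt.$$
The integral is positive, because $f\ge0$ on this interval and $f(0+)=\infty$. Hence $\Im(u_1f_1)>0$.

*Fixed rule.* We have $\hat u(w)=(1-e^{-aw})(1-e^{-bw})/(abw^2)$, so
$$u_j=-\frac{\sin^2\pi ja}{\pi^2j^2ab}.$$
Also $f_j=\int_0^1F(t)\big(ae^{-2\pi\mathrm ijat}-be^{2\pi\mathrm ijbt}\big)dt$. Integration by parts gives
$$\Re f_j=\frac1{2\pi j}\int_0^1K(t)(\sin2\pi jat-\sin2\pi jbt)\,dt,$$
$$\Im f_j=-\frac1{2\pi j}\int_0^1K(t)(2-\cos2\pi jat-\cos2\pi jbt)\,dt<0.$$
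This proves $\Im(u_1f_1)>0$ and the equality of the two expressions in (3).

It remains to show that some term of (3) is positive. The function $K(t)-\frac2{\pi t}$ is smooth on $[0,1]$ and vanishes at zero. Write
$$\int_0^1K(t)\sin\omega t\,dt=1+\int_0^1\Big(K(t)-\frac2{\pi t}\Big)\sin\omega t\,dt-\int_1^\infty\frac{2\sin\omega t}{\pi t}\,dt.$$
Integrating both terms by parts twice and using $K(1)=0$ shows that this equals $1+K'(1)\omega^{-2}\sin\omega+o(\omega^{-2})$. Since $\sin2\pi jb=-\sin2\pi ja$,
$$(2\pi j)^3\,\Re f_j=K'(1)(a^{-2}+b^{-2})\sin2\pi ja+o(1).$$
Along some sequence $j\to\infty$, we have $ja\to-a$ modulo one. As $0<a<1/2$ and $K'(1)<0$, these $j$ eventually satisfy $\Re f_j>0$ and $u_j\ne0$. The terms of (3) tend to zero, so the positive maximum is attained. ∎

### B.5 Proof of Lemma 4.11

Write $\sum'$ for the sum over marked times $t<\tau$.

*(a)* We first show that on a good episode from $o$,
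$${\sum}'\chi(S_t)=\Gamma_m+O\big(\sqrt{m/\log m}\big),\tag{16}$$
where $\Gamma_m$ is deterministic and does not depend on the phase.

Consider the times $m^{1/3}\le t\le(m-1)/q-C\Lambda(m)$. For large $C$ they precede $\tau_1$. By (2) and Lemma 4.4(b),
$$|\chi(S_t)-\chi(1+\lfloor qt\rfloor,1)|\le\frac{C\Lambda(t)}{Lt},\qquad|\chi(S_{t+1})-\chi(S_t)|\le\frac C{Lt}.$$
By the second bound, the sum over marked times in this range is $1/n$ of the full sum, up to $O(1)$. By the first, the full sum is within $O(\sqrt{m/\log m})$ of a deterministic number.

The same argument applies to $S_{\tau-1-t}$ for $m^{1/3}\le t\le(m-1)/q'-C\Lambda(m)$. There remain $O(m^{1/3})$ steps at the ends, where $|\chi|\le4L$, and $O(\Lambda(m))$ steps near the top right corner, where $|\chi|=O(1/L)$. This proves (16). Episodes that are not good contribute $o(1)$ to the mean square error.

Next, $\sum'(\mathcal E_t-1)\chi(S_t)$ has second moment $O(m/L^2)$ by Lemma 4.6. Expanding $\mathcal T_r=\sum'\mathcal E_t(1-\chi(S_t))$ therefore gives
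$$\mathcal T_r=\frac{\bar\tau}n-\Gamma_m+Z_r+Z_r',\qquad Z_r=\frac{\tau-\bar\tau}n+{\sum}'(\mathcal E_t-1),\qquad\mathbb E_o|Z'_r|^2=o(m).$$
The variable $Z_r$ has mean zero, variance $V/n^2+\bar\tau/n+O(1)$ and fourth moment $O(m^2)$. Finally, $nT=\mathbb E_o\sum_{t<\tau}(1-\chi(S_t))=\bar\tau+O(m/L)$. These facts give all the assertions in (a).

*(b)* The matrix $\Phi_0$ is stochastic and circulant, so it suffices to show that $\tau$ becomes uniform modulo $n$. In a good episode from $o$, the path after $\tau_1$ descends at least $m/2$ rows and touches the right wall every $O(\log m)$ steps. It thus visits at least $cm/\log m$ distinct non-corner cells of that wall.

Condition on the path with consecutive repetitions erased. The numbers of repetitions are then independent geometric variables, with repetition probability $\epsilon/4$ at those cells. At any $n$th root of unity other than one, the generating function of such a variable has modulus strictly below one. Hence every nonconstant Fourier coefficient of $\tau\bmod n$ tends to zero.

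*(c)* By the law of large numbers and Lemma 4.6, $\max_{t<\tau}|\mathcal T_r(t)-t/n|=o(m)$ in probability, under both $\mathbb P_o$ and $\mathbb P_u$. Under $\mathbb P_u$, it follows that $\mathcal T_0/T$ converges in law to $X$, so $U^\top\mathbf 1\to\hat u(w)$.

In $LB_r/T$, the times with $t/\bar\tau\notin[\delta,1-\delta]$ contribute $O(\sqrt\delta)+o(1)$, by Cauchy–Schwarz and Lemma 4.6. For the other times, on a good episode, $L\chi(S_t)=f(t/\bar\tau)+o(1)$. These terms form a Riemann sum for $\int_\delta^{1-\delta}e^{-wt}f(t)\,dt$. Letting $\delta\to0$ gives $LB_r/T\to\hat f(w)$. All these estimates are uniform for bounded $w$ with $\Re w\ge0$. ∎
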